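\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Clustering a Single Gaussian Takes at Least\\ Order $\sqrt n$ Iterations of Lloyd's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lloyd's Algorithm on a Single Gaussian}
\institute{}
\maketitle

\begin{abstract}
EM for an overspecified Gaussian mixture is commonly initialized by Lloyd's $k$-means algorithm, for which a regular simplex is a population fixed point. We study how long this initialization takes on $n$ standard Gaussian points. For all fixed $k\ge2$ and $d\ge2$, it needs at least of order $\sqrt n$ iterations. This holds from every fixed start with distinct centers, including the simplex itself, and for random and $k$-means++ seeding. The cause is rotation invariance: sampling noise exerts a small torque on the centers, and nothing in the population cost opposes it. For the simplices in the plane the order $\sqrt n$ is exact. The simplex turns through a random angle of order one, and the number of iterations divided by $\sqrt n$ converges in law to an explicit functional of a periodic Gaussian process.
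\end{abstract}

\section{Introduction and Main Results}

Draw independent points $Z_1,\dots,Z_n$ from $\mathcal N_d(0,I)$ and ask Lloyd's algorithm \cite{lloyd} to split them into $k\ge2$ clusters. Let $\D\subset(\R^d)^k$ be the set of configurations $\mu=(\mu_1,\dots,\mu_k)$ of distinct centers. Let $V_j(\mu)$ be the Voronoi cell of $\mu_j$, with ties going to the smaller index. The algorithm iterates
\[
\mu^{t+1}=\Lambda_n(\mu^t),\qquad
\Lambda_n(\mu)_j:=\frac{\sum_i Z_i\,1\{Z_i\in V_j(\mu)\}}{\sum_i 1\{Z_i\in V_j(\mu)\}},
\]
where a center with an empty cell stays put. It stops at $T_n:=\min\{t:\mu^{t+1}=\mu^t\}$. Replacing the sums by Gaussian integrals gives the \emph{population Lloyd operator} $\Lambda$.

Assylbekov, Legg and Pak \cite{alp} fit to such data a Gaussian mixture whose means form a regular simplex. Under a condition on the weights, EM then converges geometrically near the optimum, so $O(\log n)$ iterations suffice. They motivate the simplex through $k$-means initialization: it is a fixed point of $\Lambda$, and their runs of Lloyd's algorithm end near a triangle and a tetrahedron. The cost of this initialization is not counted, which raises the following question:
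\begin{center}
\emph{How long does Lloyd's algorithm run on $\mathcal N_d(0,I)$ data?\\ If it starts at the population simplex, does it stay there?}
\end{center}
It runs exponentially longer than the EM phase, and it does not stay. The first statement needs no assumption on the arrangement of the centers.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $d\ge2$. Let $\mu^0$ be any fixed element of $\D$, or $k$ different data points chosen uniformly at random, or the output of $k$-means++ seeding \cite{pp}. Then
\begin{equation}
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\
\Pr\Bigl[\min_{t\le\epsilon\sqrt n}\|\mu^{t+1}-\mu^t\|\le\frac{\epsilon}{\sqrt n}\Bigr]=0.\label{eq:lower}
\end{equation}
In particular, $\Pr[T_n\le\epsilon_n\sqrt n]\to0$ whenever $\epsilon_n\to0$, and $\mathbb E\,T_n=\Omega(\sqrt n)$. In the other direction, $\Pr[T_n\le n^{3/2+\delta}]\to1$ for every $\delta>0$.
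\end{theorem}

For the simplices in the plane, we can say exactly what happens during this time. Identify $\R^2$ with $\mathbb C$. For $k\in\{2,3\}$ the fixed simplex is\footnote{The radius $R_0$ in the appendix of \cite{alp} omits the length of the angular average, which here is $\sin(\pi/k)/(\pi/k)$. The existence of the fixed point is not affected.}
\[
\mu^*_j=re^{2\pi\ii j/k},\qquad r=\sqrt{\frac\pi2}\,\frac{\sin(\pi/k)}{\pi/k}.
\]
With independent standard normal variables $\xi_m,\xi_m'$, define
\begin{equation}
G(\alpha):=\sqrt{\frac8\pi}\sum_{m\ge1}\frac{km}{k^2m^2-1}\bigl(\xi_m\cos km\alpha+\xi'_m\sin km\alpha\bigr).\label{eq:G}
\end{equation}
Let $\zeta$ be the first zero of $G$ to the right of $0$ if $G(0)>0$, and the first zero to the left otherwise.

\begin{theorem}\label{thm:law}
Let $d=2$ and $k\in\{2,3\}$. Let $\mu^0=\mu^*$, or more generally fix $\mu^0\in\D$ with $\Lambda^t(\mu^0)\to\mu^*$. Then
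\[
\Bigl(\frac{T_n}{\sqrt n},\ \mu^{T_n}\Bigr)\ \xrightarrow{\ d\ }\ \Bigl(\int_0^\zeta\frac{d\alpha}{G(\alpha)},\ e^{\ii\zeta}\mu^*\Bigr).
\]
Almost surely $0<|\zeta|<2\pi/k$, and the integral is positive and finite. For $k=2$, every $\mu^0\in\D$ satisfies the hypothesis after a rotation of coordinates.
\end{theorem}

The mechanism is as follows. Every rotation of a population fixed point is again a fixed point. Sampling noise moves the centers along this family by about $n^{-1/2}$ per iteration, and they must travel a distance of order one to reach a place where this force vanishes. The difficulty in Theorem~\ref{thm:lower} is that the path may pass through saddle points. The fixed point it approaches then depends on the data, and we must show that the data cannot steer it straight to a place where the force already vanishes.

In summary:
\begin{itemize}
\item We prove a polynomial \emph{average-case lower bound} for Lloyd's algorithm that holds for all $k,d\ge2$ and for the standard seedings. Up to scale, the sample is a Gaussian perturbation of $n$ copies of the origin. So the smoothed complexity of the algorithm is $\Omega(\sqrt n)$ at every noise level.
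\item We find the \emph{limit law} of the running time and of the output for the planar simplices. In the other cases, the gap between the exponents $1/2$ and $3/2$ remains open.
\item We locate the \emph{critical stopping tolerance}. In the setting of Theorem~\ref{thm:law}, stopping at the first step shorter than $\eta_n$ takes $O(\log n)$ iterations if $\sqrt n\,\eta_n\to\infty$ (Section~\ref{sec:law}, Step~1), and of order $\sqrt n$ iterations if $\sqrt n\,\eta_n\to0$.
\end{itemize}

\paragraph{Notation.}
$P$ is the law $\mathcal N_d(0,I)$, $\phi$ is its density, and $P_n$ is the empirical measure. We write $P[f]=\int f\,dP$. The center of the cell containing $z$ is $q_\mu(z)$. A \emph{bisector} of $\mu$ is the hyperplane equidistant from two of its centers. Positive constants $c,C$ do not depend on $n$, and $\ell$ stands for a quantity at most $(\log n)^C$; all three may change from line to line. ``Whp'' means with probability tending to one.

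\subsection*{Related Work}

Worst-case lower bounds for Lloyd's algorithm, on specially built inputs, were given by Har-Peled and Sadri \cite{hs}, Arthur and Vassilvitskii \cite{av}, and Vattani \cite{vattani}. Arthur, Manthey and R\"oglin \cite{amr} proved a smoothed upper bound, which is $O(n^{34}\log^4n)$ in our setting. Fast convergence on data that do have clusters was shown in \cite{cdv,lz}. In high dimension the algorithm may instead stop at once, because nearly all balanced partitions are fixed \cite{lederman}. We know of no earlier polynomial lower bound or limit law for the running time on a Gaussian sample in fixed dimension.

At the population level, Gou and Long \cite{gl} proved that the triangle $\mu^*$ is the optimal three-point quantizer. Theorem~\ref{thm:law} therefore covers a start at the global optimum. Emelianenko, Ju and Rand \cite{ejr} showed that centers do not collide on bounded domains. Portales, Cazelles and Pauwels \cite{pcp} proved convergence for compactly supported subanalytic densities through the Kurdyka--\L ojasiewicz inequality \cite{kurdyka,ama}, and noted that rotation invariance makes the Hessian singular. Section~\ref{sec:pop} adapts the ideas of \cite{ejr,pcp} to perturbed Gaussian orbits.

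The asymptotic theory of the sample $k$-means cost goes back to Hartigan \cite{hartigan} and Pollard \cite{pollard}, and concerns its global minimum rather than the algorithm. Our use of a region that the algorithm has not yet explored is in the spirit of the local sets of Schramm and Sheffield \cite{ss}. The cone estimate in Section~\ref{sec:law} is a device from invariant manifold theory \cite{hps}.

\section{Population-Level Analysis}\label{sec:pop}

Put $p_j(\mu)=P(V_j(\mu))$ and $W(\mu)=\frac12P\|z-q_\mu(z)\|^2$. Define $\hat p_j$ and $W_n$ in the same way from $P_n$. The map $\Lambda:\D\to\D$ is locally Lipschitz (see \eqref{eq:slab}), and $W$ is $C^1$ on $\D$ with $\nabla_jW=p_j\,(\mu_j-\Lambda(\mu)_j)$ \cite{pollard}. Using the cells of $\mu$ with the centers of $\nu$ gives
\begin{equation}
W(\nu)\le W(\mu)+\frac12\sum_jp_j(\mu)\bigl(\|\nu_j-\Lambda(\mu)_j\|^2-\|\mu_j-\Lambda(\mu)_j\|^2\bigr).\label{eq:major}
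\end{equation}
The same inequality holds for $W_n$, $\hat p_j$ and $\Lambda_n$.

Call a sequence with $\|\mu^{t+1}-\Lambda(\mu^t)\|\le e$ for all $t$ an \emph{$e$-orbit}. We need two auxiliary facts, proved in Appendix~\ref{app:pop}.

\begin{lemma}\label{lem:confine}
For every compact $\K_0\subset\D$ there are a compact $\K\subset\D$ and $e_0>0$ such that every $e_0$-orbit starting in $\K_0$ stays in $\K$.
\end{lemma}

Given $\K$, let $U\supset\K$ be a finite union of open balls with closures in $\D$. Set
\[
\psi(v):=\inf\{\|\nabla W(\mu)\|:\mu\in U,\ W(\mu)=v\},\qquad\inf\emptyset=\infty .
\]

\begin{lemma}\label{lem:KL}
The function $\psi$ has finitely many zeros, and $\int_\R dv/\psi(v)<\infty$. The number of components of $\{\psi\le e\}$ is bounded uniformly in $e$.
\end{lemma}

In particular, the set $\Sigma$ of values of $W$ at fixed points of $\Lambda$ in $\K$ is finite. The next lemma says that in time $o(1/e)$, an $e$-orbit cannot move along a level set of $W$.

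\begin{lemma}\label{lem:chain}
For each $n$, take an $e_n$-orbit in $\K$ with $N_n$ steps, where $e_n\to0$ and $N_ne_n\to0$. Suppose that the last points converge to a fixed point of $\Lambda$, and that the ranges converge to a compact set $X$ in the Hausdorff metric. Then:
\begin{enumerate}
\item[(a)] $\Lambda(X)\subset X$;
\item[(b)] for $x\in X$, the interval $(W(\Lambda x),W(x))$ does not meet $W(X)$;
\item[(c)] $W$ is injective on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one $e$-orbit. Write $v_t=W(\mu^t)$ and $g_t=\|\Lambda(\mu^t)-\mu^t\|$, and let $p_*>0$ be the least cell mass on $\K$. By \eqref{eq:major},
\begin{equation}
v_{t+1}\le v_t-\tfrac12p_*g_t^2+\tfrac12e^2.\label{eq:almost}
\end{equation}
So along the $n$th orbit, $W$ increases by $o(1)$ in total. If $x\in X$ is not fixed, it is a limit of iterates other than the last, and their successors converge to $\Lambda x$. Earlier iterates have cost at least $W(x)-o(1)$, and later ones have cost at most $W(\Lambda x)+o(1)$. This proves (a) and (b).

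For (c), put $\Psi_e(v)=\int_{-\infty}^vdu/(\psi(u)+e)$. We claim that
\begin{equation}
\|\mu^{t+1}-\mu^t\|\le C\bigl(\Psi_e(v_t)-\Psi_e(v_{t+1})+e\bigr).\label{eq:length}
\end{equation}
The left side is at most $g_t+e$. If $p_*g_t^2\le2e^2$, the claim holds because \eqref{eq:almost} gives $\Psi_e(v_t)-\Psi_e(v_{t+1})\ge-e/2$.

Otherwise $v_{t+1}\le v_t-p_*g_t^2/4$. Fix $\kappa\in(0,\frac12]$, depending only on $\K$ and $U$, such that the segment from $\mu^t$ to $\mu^t+\kappa(\Lambda(\mu^t)-\mu^t)$ lies in $U$. On this segment $\|\nabla W\|\le Cg_t$. By \eqref{eq:major}, $W$ takes on it every value in $[v_t-\kappa p_*g_t^2/2,\,v_t]$, which is a subinterval of $[v_{t+1},v_t]$. Hence $\psi+e\le Cg_t$ on this subinterval, so $\Psi_e(v_t)-\Psi_e(v_{t+1})\ge cg_t$. This proves \eqref{eq:length}.

Summing \eqref{eq:length} gives $\|\mu^s-\mu^t\|\le C|\Psi_0(v_s)-\Psi_0(v_t)|+Ce|s-t|$. Since $\Psi_0$ is continuous by Lemma~\ref{lem:KL}, (c) follows.\qed
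\end{proof}

\section{Finite-Sample Analysis}\label{sec:finite}

Collect the sampling errors of the cell masses and first moments in
\[
\Delta_n(\mu):=\bigl((P_n-P)[(1,z)\,1_{V_j(\mu)}]\bigr)_{j\le k},
\]
and put $\omega_n(x):=\ell\,(\sqrt{x/n}+1/n)$. The following standard bounds are proved in Appendix~\ref{app:emp}.

\begin{lemma}\label{lem:emp}
Let $\K\subset\D$ be compact.
\begin{enumerate}
\item[(a)] $\sqrt n\Delta_n$ converges weakly, in the uniform norm on $\K$, to a continuous Gaussian process. Hence $\Lambda_n-\Lambda$ and $W_n-W$ are $O_P(n^{-1/2})$ uniformly on $\K$, and whp all $\hat p_j\ge c$ on $\K$.
\item[(b)] Whp, $\|\Delta_n(\mu)-\Delta_n(\nu)\|\le\omega_n(\|\mu-\nu\|)$ for all $\mu,\nu\in\K$.
\item[(c)] Whp, each ball of radius $1/n$ centered in $\K$ contains $\mu^t$ for at most $\ell$ times $t<T_n$.
\end{enumerate}
\end{lemma}

With $a\wedge b:=ab^\top-ba^\top$, define the \emph{torque}
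\begin{equation}
\tau_n(\mu):=P_n[q_\mu(z)\wedge z]=\sum_j\hat p_j(\mu)\,\mu_j\wedge(\Lambda_n(\mu)_j-\mu_j).\label{eq:torque}
\end{equation}
By the second expression, a short step forces a small torque. The population torque is $-\sum_j\mu_j\wedge\nabla_jW$, which vanishes for \emph{every} $\mu$ because $W$ is rotation invariant. Therefore
\begin{equation}
\tau_n(\mu)=\sum_j\mu_j\wedge(P_n-P)[z1_{V_j(\mu)}].\label{eq:centered}
\end{equation}
So $\sqrt n\,\tau_n$ converges weakly to a continuous process $\T$, and whp $\tau_n$ has modulus $\omega_n$.

Say that $\mu$ \emph{cuts} an open ball $B\subset\R^d$ if $B$ meets the interiors of two cells of $\mu$. This is an open condition on $\mu$. If it fails, $B$ lies inside one cell. Among $Z_{k+1},\dots,Z_n$, pair off the points that lie in $B$, in the order of their indices. Let $\mathcal F_n^B$ be generated by the indices of the pairs, the sum of each pair, and all unpaired sample points. An update from a configuration that does not cut $B$ uses only this information. At a configuration that does cut $B$, this information leaves the torque undetermined.

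\begin{lemma}\label{lem:fresh}
Let $\mathcal C\subset\D$ be a compact set of configurations that cut $B$. For all $\mathcal F_n^B$-measurable $\nu_n$ and all $\epsilon>0$,
\[
\limsup_n\Pr\bigl[\nu_n\in\mathcal C,\ \|\sqrt n\,\tau_n(\nu_n)\|\le\epsilon\bigr]\le C\epsilon .
\]
\end{lemma}

\begin{proof}
Given $\mathcal F_n^B$, the pairs are independent. A pair with sum $s$ has the form $(Z,s-Z)$, where $Z$ has a positive density on $B\cap(s-B)$. It contributes
\[
q_\mu(Z)\wedge Z+q_\mu(s-Z)\wedge(s-Z)
\]
to $n\tau_n(\mu)$. Let $\sigma^2(\mu,s)$ be the sum of the conditional variances of the entries of this matrix. It is bounded, and continuous in $\mu\in\mathcal C$.

Take $z,z'\in B$ in the interiors of different cells $V_i,V_j$. Replacing $(z,z')$ by $(z+h,z'-h)$, with $h$ small, changes the contribution by $(\mu_i-\mu_j)\wedge h$. Since $d\ge2$, this is not identically zero. Thus $\sigma^2(\mu,s)>0$ for a nonempty open set of sums $s$.

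By compactness and the uniform law of large numbers, whp the sum of $\sigma^2(\mu,s)$ over the pairs is at least $cn$ for all $\mu\in\mathcal C$. On this event, if $\nu_n\in\mathcal C$, some entry of $n\tau_n(\nu_n)$ is conditionally a constant plus a sum of independent, uniformly bounded variables of total variance at least $cn$. The Berry--Esseen theorem gives the bound.\qed
\end{proof}

We now show that a quick stop would occur at a configuration that can be predicted, up to countably many choices, before one of the balls it cuts has been explored.

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Step 1. Seeding.} It suffices to treat a fixed $\mu^0$ and $\mu^0=(Z_1,\dots,Z_k)$. Uniform seeding reduces to the second case by exchangeability. For $k$-means++, put $D_j(z)=\min_{i<j}\|z-Z_i\|^2$. By exchangeability again, probabilities are obtained from the second case by weighting with the density
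\[
\prod_{j=2}^k\frac{n-j+1}{n}\cdot\frac{D_j(Z_j)}{P_n[D_j]}.
\]
This converges almost surely to $\prod_jD_j(Z_j)/P[D_j]$, which has mean one. By Scheff\'e's lemma the densities are uniformly integrable, so both conclusions transfer.

\smallskip
\emph{Step 2. Passing to a limit.} Suppose that \eqref{eq:lower} fails. Then along a subsequence, for some $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$, the event in \eqref{eq:lower} with $\epsilon=\epsilon_n$ has probability at least $2p>0$. Choose a compact $\K_0\subset\D$ with $\Pr[\mu^0\notin\K_0]<p/2$, and take $\K$ from Lemma~\ref{lem:confine}. Put $e_n=(\epsilon_nn)^{-1/2}$, and let $N_n$ be the time of the first step of length at most $\epsilon_n/\sqrt n$. Let $E_n$ be the event that the trajectory is an $e_n$-orbit in $\K$ and $N_n\le\epsilon_n\sqrt n$. By Lemma~\ref{lem:emp}(a), $\Pr[E_n]\ge p$ for large $n$.

On $E_n$, put $X_n=\{\mu^t:t\le N_n\}$ and $x_n=\mu^{N_n}$; give them fixed values elsewhere. For each ball $B$ with rational center and radius, let $Y_n^B$ be the set of iterates in $\K$ up to and including the first iterate that cuts $B$ (all iterates in $\K$ if none does). By induction on time, $Y_n^B$ is $\mathcal F_n^B$-measurable.

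The closed subsets of $\K$ form a compact metric space $\mathfrak K$. By Prokhorov's theorem and almost sure representation \cite[Theorems 1.3.9 and 1.10.4]{vw}, we may assume that, almost surely along a subsequence,
\[
\bigl(1_{E_n},X_n,x_n,(Y_n^B)_B,\sqrt n\,\tau_n\bigr)\to\bigl(1_E,X,x_*,(Y^B)_B,\T\bigr).
\]
The last coordinate converges uniformly on a compact neighborhood $\K'\subset\D$ of $\K$. We have $\Pr[E]\ge p$. On $E$,
\[
\Lambda(x_*)=x_*,\qquad\T(x_*)=0,
\]
and Lemma~\ref{lem:chain} applies to $X$. Write $X_a=X\cap\{W\ge a\}$. By parts (b) and (c) of that lemma,
\begin{equation}
\text{each $x\in X$ is the unique minimizer of $W$ on $X_a$ for some $a\in\mathbb Q\cup\Sigma$.}\label{eq:enum}
\end{equation}
In particular, $X$ is countable. Steps 3 and 4 take place on $E$.

\smallskip
\emph{Step 3. Choosing the ball.} A \emph{wall} of $x_*$ is a bisector that contains a facet of one of its cells. Let $v$ be the largest element of $\Sigma$ such that every wall of $x_*$ is a bisector of some member of $X_v$. It exists because $W(x_*)$ qualifies. Let $v'$ be the next element of $\Sigma\cup\{\infty\}$ above $v$. Then some wall of $x_*$ is not a bisector of any member of $X_{v'}$.

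The set $X_{v'}$ is compact and countable. So the union of the bisectors of its members is closed, and it meets that wall in a set of surface measure zero. Hence there is a rational ball $B$ that meets a facet in this wall and whose closure misses the union. The configuration $x_*$ cuts $B$.

\smallskip
\emph{Step 4. Predicting $x_*$ from $Y^B$.} Let $\widehat Y$ be the closure of $\K\cap\bigcup_{t\ge0}\Lambda^t(Y^B)$. We claim that
\begin{equation}
X_v\subset\widehat Y\subset X.\label{eq:sandwich}
\end{equation}
For large $n$, $x_n$ cuts $B$, so $Y_n^B\subset X_n$. With Lemma~\ref{lem:chain}(a), this gives the second inclusion.

Let $\xi\in Y^B$ be a subsequential limit of the first iterates that cut $B$. Some bisector of $\xi$ meets $\overline B$, so $W(\xi)<v'$. By \eqref{eq:almost}, any $x\in X$ with $W(x)>W(\xi)$ is a limit of earlier iterates, so it lies in $Y^B$. The values $W(\Lambda^t\xi)$ decrease to a limit $u$. By \eqref{eq:major}, a limit point of $\Lambda^t\xi$ is a fixed point of cost $u$, and it lies in $\widehat Y$. Thus $u\in\Sigma$ and $u<v'$, which forces $u\le v$. By Lemma~\ref{lem:chain}(b,c), every point of $X$ with cost in $[u,W(\xi)]$ is this fixed point or one of the $\Lambda^t\xi$. This proves \eqref{eq:sandwich}.

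By \eqref{eq:enum} and \eqref{eq:sandwich}, $x_*$ is obtained from $Y^B$ by a rule of the following form. Choose finitely many $a\in\mathbb Q\cup\Sigma$, and minimize $W$ on each set $\widehat Y\cap\{W\ge a\}$. Form $k$ specified intersections of half-spaces bounded by bisectors of the minimizers, and take their Gaussian centroids. There are countably many such rules. Each defines a Borel map $g:\mathfrak K\to(\R^d)^k$, which we set to $0$ where the rule is not defined. Hence $E$ is covered by the countably many events
\begin{equation}
\bigl\{g(Y^B)\in\K,\quad g(Y^B)\text{ cuts }B,\quad\T(g(Y^B))=0\bigr\}.\label{eq:null}
\end{equation}

\emph{Step 5. These events are null.} Fix $B$, and first let $g$ be any continuous map. Let $O\subset\K'$ be an open set whose closure consists of configurations that cut $B$. Fatou's lemma and Lemma~\ref{lem:fresh}, with $\nu_n=g(Y_n^B)$, give
\[
\Pr[g(Y^B)\in O,\ \T(g(Y^B))=0]\le C\epsilon\quad\text{for every }\epsilon>0 .
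\]
Countably many such $O$ cover the configurations in $\K$ that cut $B$, so \eqref{eq:null} is null. By the theorems of Lusin and Tietze, a Borel $g$ agrees at $Y^B$ with some continuous map outside an event of arbitrarily small probability. So \eqref{eq:null} is null for Borel $g$ as well. This contradicts $\Pr[E]\ge p$ and proves \eqref{eq:lower}.

\smallskip
\emph{Step 6. The upper bound.} As in Step 2, we may assume that the trajectory stays in $\K$. By \eqref{eq:major}, a step of length $s$ lowers $W_n$ by at least $cs^2$. So only $O(n)$ steps are longer than $n^{-1/2}$.

At all other times, whp $\psi(W(\mu^t))\le e:=n^{-1/2}\log n$. The set $\{\psi\le e\}$ has measure at most $e\int dv/\psi$ and boundedly many components. So at these times $W_n(\mu^t)$ lies in one of boundedly many intervals of length $Ce$. By Lemma~\ref{lem:emp}(c), any $\ell$ consecutive steps before $T_n$ include one of length at least $1/(\ell n)$. The decreasing sequence $W_n(\mu^t)$ therefore spends at most $\ell n^2e\le\ell n^{3/2}$ steps in each interval before $T_n$.\qed
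\end{proof}

\section{Proof of the Limit Law}\label{sec:law}

From now on $d=2$ and $k\in\{2,3\}$, and we identify $a\wedge b$ with the number $\operatorname{Im}(\bar ab)$. We use three lemmas, proved in Appendices~\ref{app:lin}, \ref{app:couple} and~\ref{app:occ}. The first shows that rotation is the only slow direction.

\begin{lemma}\label{lem:lin}
$\Lambda$ is smooth near its fixed point $\mu^*$. The derivative $D\Lambda(\mu^*)$ is symmetric, fixes $\ii\mu^*$, and has norm less than one on $(\ii\mu^*)^\perp$. For $k=2$, every population orbit converges to a rotation of $\mu^*$.
\end{lemma}

The second describes the torque along the circle $\{e^{\ii\alpha}\mu^*\}$.

\begin{lemma}\label{lem:couple}
The process $G$ and a sample of each size $n$ can be defined on one probability space so that whp
\[
\sup_\alpha\bigl|\sqrt n\,\tau_n(e^{\ii\alpha}\mu^*)/r^2-G(\alpha)\bigr|\le\ell n^{-1/4}.
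\]
Almost surely $G(0)\ne0$, $|\zeta|<2\pi/k$, and $G$ has modulus of continuity $O(\sqrt{x\log(1/x)})$. Almost surely on $\{G(0)>0\}$, all small $x>0$ satisfy
\begin{equation}
G(\zeta-x)\ge x^{0.505},\qquad\min_{[\zeta,\zeta+x]}G\le-x^{0.505}.\label{eq:envelope}
\end{equation}
\end{lemma}

Very close to $\zeta$, this approximation is too coarse to control the speed. The third lemma takes over there. Put $w=n^{-0.49}$ and $h=n^{-2/3}$.

\begin{lemma}\label{lem:occ}
Whp, for every $\nu$ within distance $n^{-1/3}$ of the circle $\{e^{\ii\alpha}\mu^*\}$, at most $n^{0.13}$ integers $m\in[0,2w/h]$ satisfy $|\tau_n(e^{\ii mh}\nu)|\le n^{-0.83}$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:law}]
All estimates below hold whp. By reflection, it suffices to work on the event $G(0)>0$.

\smallskip
\emph{Step 1. Reaching the circle.} Near the circle write $\mu=e^{\ii\alpha}(\mu^*+y)$, where $y\perp\ii\mu^*$ in the real inner product. Along the trajectory we lift $\alpha$ to $\R$. By equivariance and Lemma~\ref{lem:lin}, $\Lambda$ has the form $(\alpha,y)\mapsto(\alpha+a(y),b(y))$. Here $a(0)=0$, $Da(0)=0$, $b(0)=0$, and $\|Db\|\le\lambda<1$ near $0$. The centroids are smooth functions of the cell masses and first moments. So by Lemma~\ref{lem:emp}, $\Lambda_n$ differs from this map by a term of size $O_P(n^{-1/2})$ and modulus $\omega_n$.

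Let $\rho>0$ be small. At some fixed time $s$, the sample trajectory is within $\rho$ of $\mu^*$. Afterwards $\|y_t\|\le C\rho\lambda^{t-s}+O_P(n^{-1/2})$, so the steps have length $O_P(n^{-1/2})$ after $O(\log n)$ iterations. Put $t_0=\lceil\log^2n\rceil$. Then
\[
\|y_t\|+\|\mu^{t+1}-\mu^t\|\le\ell n^{-1/2}\qquad(t\ge t_0).
\]
Summing the angular increments gives $|\alpha_{2t_0}|\le C\rho+o(1)$. As $\rho$ is arbitrary, $\alpha_{2t_0}\to0$ in probability.

\smallskip
\emph{Step 2. The angle nearly determines the shape.} For $s,t\ge t_0$, let $u=\|y_s-y_t\|$ and $\delta=|\alpha_s-\alpha_t|$. Let $u',\delta'$ be the same quantities at times $s+1,t+1$. Since $|a(y_s)-a(y_t)|\le\ell n^{-1/2}u$, we have
\[
u'\le\lambda u+\omega_n(u+\delta),\qquad\delta'\ge\delta-\omega_n(u+\delta).
\]
For $0<\eta\le1$, the inequality $2\omega_n(x)\le\frac{1-\lambda}2\eta x+\ell/(\eta n)$ then gives
\[
u'-\eta\delta'\le\tfrac{1+\lambda}2(u-\eta\delta)+\ell/(\eta n).
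\]
Iterating $t_0$ times, we get $u\le\eta\delta+\ell/(\eta n)$ whenever $s,t\ge2t_0$. The choice $\eta=\min\{1,(n\delta)^{-1/2}\}$ yields
\begin{equation}
\|y_s-y_t\|\le\omega_n(|\alpha_s-\alpha_t|)\qquad(s,t\ge2t_0).\label{eq:cone}
\end{equation}
So iterates whose angles differ by at most $1/n$ are within $\ell/n$ of each other. By Lemma~\ref{lem:emp}(c),
\begin{equation}
\text{an interval of length $h$ contains $\alpha_t$ for at most $\ell nh$ times $t\in[2t_0,T_n)$.}\label{eq:visits}
\end{equation}

\emph{Step 3. The drift.} Let $t\ge2t_0$. We have $\hat p_j(\mu^t)=1/k+O(\ell n^{-1/2})$ and
\[
\mu^{t+1}-\mu^t=e^{\ii\alpha_t}\bigl((\alpha_{t+1}-\alpha_t)\,\ii\mu^*+y_{t+1}-y_t\bigr)+O(\ell/n).
\]
Since $y_{t+1}-y_t\perp\ii\mu^*$, formula \eqref{eq:torque} gives $\tau_n(\mu^t)=r^2(\alpha_{t+1}-\alpha_t)+O(\ell/n)$. The modulus of $\tau_n$ and Lemma~\ref{lem:couple} turn this into
\begin{equation}
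\sqrt n\,(\alpha_{t+1}-\alpha_t)=G(\alpha_t)+O(\ell n^{-1/4}).\label{eq:drift}
\end{equation}
By \eqref{eq:envelope}, on $[\alpha_{2t_0},\zeta-w]$ we have $G\ge w^{0.505}=n^{-0.24745}$. This dominates the error in \eqref{eq:drift} and the oscillation of $G$ over one step, which is also $O(\ell n^{-1/4})$. Let $t_1$ be the first $t\ge2t_0$ with $\alpha_t\ge\zeta-w$. Uniformly over $2t_0\le t<t_1$,
\[
\int_{\alpha_t}^{\alpha_{t+1}}\frac{d\alpha}{G(\alpha)}=\frac{1+o(1)}{\sqrt n}.
\]
Hence $t_1\le T_n$, and $t_1/\sqrt n\to\int_0^\zeta d\alpha/G$ in probability. The integral is finite by \eqref{eq:envelope}.

Also by \eqref{eq:envelope}, some $\beta\in[\zeta,\zeta+w]$ has $G(\beta)\le-w^{0.505}$. By \eqref{eq:drift}, steps that start within $\ell n^{-1/2}$ of $\beta$ go left, and those that start within $\ell n^{-1/2}$ of $\zeta-w$ go right. So $\alpha_t\in[\zeta-w,\beta]$ for all $t\ge t_1$, and $\mu^{T_n}\to e^{\ii\zeta}\mu^*$ in probability.

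\smallskip
\emph{Step 4. The remaining steps.} It remains to show that $T_n-t_1=o(\sqrt n)$. Put $\bar y=y_{T_n}$. By \eqref{eq:cone}, $\|y_t-\bar y\|\le\ell n^{-0.745}$ for $t\ge t_1$. Call a time $t\in[t_1,T_n)$ \emph{fast} if $|\tau_n(\mu^t)|>n^{-5/6}$, and \emph{slow} otherwise.

Join $\mu^{T_n}$ to $\mu^{t_1}$ by first rotating and then changing $y$ linearly. The cost $W_n$ is a minimum of finitely many quadratics. So along this path its derivative is almost everywhere that of an active quadratic, whose gradient is $(\hat p_j(\mu_j-\Lambda_n(\mu)_j))_j$. On the arc this derivative is $\pm\tau_n$, which is $O(\ell n^{-0.745})$ because $\tau_n(\mu^{T_n})=0$. On the segment the gradient is $O(\ell n^{-1/2})$. Therefore
\[
W_n(\mu^{t_1})-W_n(\mu^{T_n})\le\ell n^{-0.745}(w+n^{-1/2})\le\ell n^{-1.235}.
\]
By \eqref{eq:torque} and \eqref{eq:major}, a fast step lowers $W_n$ by at least $cn^{-5/3}$. So there are at most $n^{0.44}$ fast times.

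Now put $\nu=e^{\ii(\zeta-w)}(\mu^*+\bar y)$. Suppose that $t$ is slow and $\alpha_t-(\zeta-w)\in[mh,(m+1)h)$. Then $\|\mu^t-e^{\ii mh}\nu\|\le Ch$, so
\[
|\tau_n(e^{\ii mh}\nu)|\le n^{-5/6}+\omega_n(Ch)\le n^{-0.83}.
\]
By Lemma~\ref{lem:occ} and \eqref{eq:visits}, there are at most $n^{0.13}\ell nh\le n^{0.47}$ slow times. Thus $T_n-t_1\le2n^{0.47}$.\qed
\end{proof}

\appendix

\section{Population Lloyd Properties}\label{app:pop}

\subsection{Proof of Lemma~\ref{lem:confine}}

\paragraph{Step 1. The centers stay bounded.}
Let $V$ be a closed cell and $z_0\in V$. By convexity, $s\mapsto P(z_0+s(V-z_0))$ is nondecreasing. Its derivative at $s=1$ is $\int_V(d-z^\top(z-z_0))\phi(z)\,dz$. So $x^2:=\mathbb E[\|Z\|^2\mid Z\in V]$ satisfies $x^2\le d+\|z_0\|x$. Hence the centroid of $V$ has norm at most $\|z_0\|+\sqrt d$.

Label the centers so that their norms are $r_1\le\dots\le r_k$, and put $r_0=0$. The point of the segment $[0,\mu_m]$ with norm $(r_{m-1}+r_m)/2$ is at least as close to $\mu_m$ as to $\mu_1,\dots,\mu_{m-1}$. It therefore lies in a closed cell of index at least $m$. The first $m-1$ cells contain their own centers. So the ordered norms after one update satisfy
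\[
r_m'\le\tfrac12(r_{m-1}+r_m)+\sqrt d .
\]
Let $\mathcal B$ be the set of $\mu\in\D$ with $r_m\le mL$ for all $m$. Take $L\ge4\sqrt d$ so large that $\K_0\subset\mathcal B$. On $\mathcal B$ we get $r'_m\le(m-\frac14)L$.

\paragraph{Step 2. The centers separate.}
Let $\mu\in\mathcal B$ have $m<k$ centers at mutual distances at least $\delta$, where $\delta\le1$. For $m=1$ this holds with $\delta=1$. The ball of radius $\delta/5$ about one of these centers has mass at least $c\delta^d$. It meets only cells whose centers are within $2\delta/5$ of that center. Hence $m$ different cells have mass at least $p:=c\delta^d/k$.

A slab of width $p$ has mass at most $p/2$. So the centroid of such a cell $V_i$ is at distance at least $p/2$ from the bisector of $\mu_i$ and $\mu_j$, for each $j\neq i$, and thus from every other centroid. Consequently $\Lambda(\mu)$ has $m+1$ centers at mutual distances at least $p/2$. By induction, all centers of $\Lambda^{k-1}(\mu)$ are $\delta_*$-separated, where $\delta_*>0$ depends only on $L,k,d$.

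\paragraph{Step 3. Perturbed orbits.}
Let $\K_1$ consist of the $\delta$-separated members of $\mathcal B$, with $\delta<\delta_*$ so small that $\K_0\subset\K_1$. Then $\Lambda^{k-1}$ maps the compact set $\K_1$ into its interior. Let $\K\subset\D$ be a compact neighborhood of $\bigcup_{t<k}\Lambda^t(\K_1)$. By uniform continuity, for small $e_0$ an $e_0$-orbit from $\K_1$ stays in $\K$ and is back in $\K_1$ every $k-1$ steps.\qed

\subsection{Proof of Lemma~\ref{lem:KL}}

We use basic facts about o-minimal structures \cite{vdd} and two published theorems.
\begin{itemize}
\item Speissegger \cite{speiss}: there is an o-minimal expansion of the real exponential field in which a function on a connected definable open set is definable whenever its partial derivatives are definable and $C^1$.
\item Kurdyka \cite[Theorem 1]{kurdyka}: if $f>0$ is definable and $C^1$ on a bounded open set, there are $\rho>0$ and a positive, increasing $C^1$ function $\chi$ on $(0,\infty)$ such that $\chi'(f)\|\nabla f\|\ge1$ wherever $f<\rho$.
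\end{itemize}
We first check, by induction on $m$, that
\[
\Gamma_m(a,b)=P\bigl[(1,z)\,1\{a_i^\top z\le b_i,\ i\le m\}\bigr]
\]
is definable in Speissegger's structure. The case $m=0$ is trivial. Let the $a_i$ be nonzero and pairwise nonparallel. Let $F_i$ be the face of the polyhedron in the $i$th hyperplane, and put $(f_i,g_i)=\int_{F_i}(1,z)\phi$.

Write $u=a_i/\|a_i\|$, $\beta=b_i/\|a_i\|$ and $\Pi=I-uu^\top$. The pair $(f_i,g_i)$ equals $e^{-\beta^2/2}/\sqrt{2\pi}$ times
\[
P\bigl[(1,\beta u+\Pi z)\,1\{(\Pi a_j)^\top z\le b_j-\beta a_j^\top u,\ j\ne i\}\bigr].
\]
So it is continuous, and definable by induction. By the divergence theorem, the first moment of the polyhedron is $-\sum_if_ia_i/\|a_i\|$. Its mass has partial derivatives $f_i/\|a_i\|$ in $b_i$ and $-g_i/\|a_i\|$ in $a_i$. These are $C^1$ on a dense definable open set, which has finitely many components. Speissegger's theorem makes the mass definable on that set. By continuity, $\Gamma_m$ is definable wherever all $a_i\ne0$. A constraint with $a_i=0$ is vacuous or impossible, which completes the induction.

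It follows that $W=\frac d2+\sum_j(\frac12p_j\|\mu_j\|^2-\mu_j^\top P[z1_{V_j}])$ is definable, and so is $\psi$. The bound on the number of components is the uniform finiteness property of definable families. For each $v_0$, apply Kurdyka's theorem to $\pm(W-v_0)$ on the part of $U$ where it is positive. This gives $1/\psi(v_0\pm s)\le\chi_\pm'(s)$ for small $s>0$. So near $v_0$, the function $1/\psi$ is integrable and $\psi$ has no zero except possibly $v_0$. Since $W(U)$ is bounded, compactness finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

The cells of $\mu^*$ are sectors of angle $2\pi/k$, and polar coordinates give $\Lambda(\mu^*)=\mu^*$. Nearby, the cells are half-planes or wedges that depend smoothly on $\mu$, so $\Lambda$ is smooth. Under a perturbation $v$ of the centers, the common boundary $F_{ij}$ of $V_i$ and $V_j$ moves out of $V_i$ with normal velocity $L_{ij}(z;v)/\|\mu_i^*-\mu_j^*\|$, where
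\[
L_{ij}(z;v)=(z-\mu_i^*)^\top v_i-(z-\mu_j^*)^\top v_j .
\]
Each cell has mass $1/k$, so
\[
\langle v',D\Lambda(\mu^*)v\rangle=k\sum_{i<j}\frac1{\|\mu_i^*-\mu_j^*\|}\int_{F_{ij}}L_{ij}(z;v')L_{ij}(z;v)\,\phi(z)\,dz .
\]
Thus $D\Lambda(\mu^*)$ is symmetric and positive semidefinite. It fixes $\ii\mu^*$ by equivariance. It annihilates $\mu^*$, because dilating $\mu^*$ does not change the cells.

For $k=2$ its trace is $2(1+r^2)/(r\sqrt{2\pi})=1+2/\pi$. So all other eigenvalues are at most $2/\pi$. For $k=3$ the trace is
\[
\frac{18}{\sqrt3\,r}\int_0^\infty(t^2-rt+r^2)\frac{e^{-t^2/2}}{2\pi}\,dt=2+\frac{27}{4\pi}-\frac{3\sqrt3}{\pi}<\frac52 .
\]
The orthogonal map $(v_j)\mapsto(e^{2\pi\ii/3}v_{j-1})$ has order three, commutes with $D\Lambda(\mu^*)$, and has fixed space $\mathbb C\mu^*$. On $(\mathbb C\mu^*)^\perp$ it has no real eigenvector, so there the eigenvalues of $D\Lambda(\mu^*)$ have even multiplicity. Their sum is less than $3/2$, so each is less than $3/4$.

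Finally, let $k=2$ and let the bisector be $\{u^\top z=b\}$ with $\|u\|=1$. The new centers are $H(b)u$ and $-H(-b)u$, where $H$ is the standard normal hazard rate. So $u$ is preserved and $b$ becomes $(H(b)-H(-b))/2$. Since $0<H'<1$, the offset tends to $0$ and the centers tend to $\pm ru$.\qed

\section{Perturbation Bounds}

\subsection{Proof of Lemma~\ref{lem:emp}}\label{app:emp}

Let $S(\mu,\rho)$ be the set of points whose cell index is not the same for all configurations within $\rho$ of $\mu$. For $\mu\in\K$ and small $\rho$, each $z\in S(\mu,\rho)$ is within $C\rho(1+\|z\|)$ of a bisector of $\mu$. Hence
\begin{equation}
P\bigl[(1+\|z\|)^21_{S(\mu,\rho)}\bigr]\le C\rho .\label{eq:slab}
\end{equation}
The cells are intersections of $k-1$ half-spaces, so they form a VC class. The coordinates of $(1,z)1_{V_j(\mu)}$ therefore form a Donsker class \cite[Chapters 2.5 and 2.6]{vw}, and \eqref{eq:slab} makes the limit continuous. The quantities $\hat p_j$, $\Lambda_n$ and $W_n$ are smooth functions of $\mu$, the cell masses and moments, and $P_n\|z\|^2$. This gives (a).

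Whp all $\|Z_i\|\le\log n$, and truncating at this level changes expectations by $o(1/n)$. Take a $1/n$-net of $\K$ of polynomial size. Bernstein's inequality, \eqref{eq:slab} and a union bound give (b) for pairs of net points. They also show that $S(\mu,2/n)$ contains at most $\log^2n$ sample points for every net point $\mu$. So passing to the nearest net point changes $\Delta_n$ by at most $\ell/n$, which proves (b).

Within a ball of radius $1/n$, only these $\log^2n$ points can change cell. By Sauer's lemma, at most $\ell$ labeled partitions of the sample occur there, and none has an empty cell. Such a partition determines the next iterate, and $W_n(\mu^t)$ decreases strictly until time $T_n$. So no partition occurs at two times before $T_n$, which proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

\paragraph{Step 1. The covariance.}
Write $Z_i=\rho_ie^{\ii\vartheta_i}$. Let $s$ be the $2\pi/k$-periodic function that equals $\sin$ on $[-\pi/k,\pi/k)$. Up to a negligible term from points on cell boundaries,
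\[
G_n(\alpha):=\frac{\sqrt n\,\tau_n(e^{\ii\alpha}\mu^*)}{r^2}=\frac1{r\sqrt n}\sum_i\rho_i\,s(\vartheta_i-\alpha).
\]
The Fourier series of $s$ is $\sum_{m\ge1}c_m\sin kmx$, with
\[
c_m=(-1)^{m+1}\frac{\sin(\pi/k)}{\pi/k}\cdot\frac{2km}{k^2m^2-1}.
\]
Since $\mathbb E\rho_i^2=2$, the covariance of $G_n$ is $r^{-2}\sum_mc_m^2\cos km(\alpha-\alpha')$. This is the covariance of \eqref{eq:G}.

\paragraph{Step 2. The coupling.}
The variables $U_i=k\vartheta_i/2\pi\bmod1$ are uniform; let $F_n$ be their empirical distribution function. The radii, listed in the order of the $U_i$, are i.i.d.\ and independent of $F_n$. Let $\bar\rho$ and $\sigma^2$ be their mean and variance.

We apply both Koml\'os--Major--Tusn\'ady theorems \cite{kmt}. Whp, $n(F_n(u)-u)$ is uniformly within $O(\log n)$ of $\sqrt n\,\mathsf B^\circ(u)$, for a Brownian bridge $\mathsf B^\circ$. The centered partial sums of the radii are within $O(\log n)$ of $\sigma\mathsf B$, for an independent Brownian motion $\mathsf B$. Also $|\mathsf B(nF_n(u))-\mathsf B(nu)|\le\ell n^{1/4}$. So, uniformly in $u$,
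\[
\frac1{\sqrt n}\Bigl(\sum_i\rho_i1\{U_i\le u\}-n\bar\rho u\Bigr)=\bar\rho\,\mathsf B^\circ(u)+\frac{\sigma\mathsf B(nu)}{\sqrt n}+O(\ell n^{-1/4}).
\]
The Gaussian term has the same covariance as the left side. Now $G_n(\alpha)$ is the integral against the left side of a function of uniformly bounded variation. Integration by parts gives the stated approximation by a copy of $G$. Drawing each sample from its conditional law given that copy lets us use one $G$ for all $n$.

\paragraph{Step 3. The path near $\zeta$.}
Replace the coefficients $km/(k^2m^2-1)$ in \eqref{eq:G} by $1/(km)$. The ratios are $1+O(m^{-2})$, so by Kakutani's theorem the two laws are equivalent. The new series is a multiple of a Brownian bridge on $[0,2\pi/k]$ minus its average. This gives the modulus of continuity. As $G$ is periodic with average zero and $G(0)\neq0$, we have $0<|\zeta|<2\pi/k$.

Fix $b<2\pi/k$. On $[0,b]$ the bridge is equivalent to Brownian motion. Given this part of the bridge, its average has a nondegenerate normal law. So it suffices to prove \eqref{eq:envelope} for a multiple of Brownian motion started at a positive value.

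By Williams' theorem \cite[Chapter VII]{ry}, the path read backwards from its first zero begins as a three-dimensional Bessel process. By the Dvoretzky--Erd\H{o}s test, such a process exceeds $Cx^{0.505}$ for all small $x$. After $\zeta$ the path is a new Brownian motion. It stays above $-Cx^{0.505}$ for a time $x$ with probability $O(x^{0.005})$. The Borel--Cantelli lemma along $x=2^{-j}$ gives the second inequality in \eqref{eq:envelope}.\qed

\subsection{Proof of Lemma~\ref{lem:occ}}\label{app:occ}

By the modulus of $\tau_n$, it suffices to treat $\nu$ in a fixed $1/n$-net of polynomial size, with threshold $2n^{-0.83}$. For such $\nu$ and $0\le\alpha\le2w$, put
\[
\Xi(\alpha)=n\sum_j\nu_j\wedge(P_n-P)[z1_{V_j(e^{\ii\alpha}\nu)}].
\]
By \eqref{eq:centered} and Lemma~\ref{lem:emp}(a), whp we have, for all $\nu$ and $\alpha$,
\[
|\Xi(\alpha)-n\tau_n(e^{\ii\alpha}\nu)|\le\ell w\sqrt n=\ell n^{0.01},\qquad|\Xi(0)|\le n .
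\]
We take a union bound over $\nu$ and over the integer part of $\Xi(0)$. It is then enough to show, for fixed $\nu$ and a fixed integer $J$, that except with probability smaller than every power of $1/n$, at most $n^{0.13}$ values of $m$ satisfy
\begin{equation}
|J+\Xi(mh)-\Xi(0)|\le3n^{0.17}.\label{eq:small}
\end{equation}
We may replace the sample by a Poisson process of intensity $nP$, at the cost of a factor $C\sqrt n$ in the probability. Condition on its points outside the annulus $1\le|z|\le2$.

Inside the annulus, the cell boundaries are $k$ nearly radial segments. As $\alpha$ runs through $[0,2w]$, each point of the annulus changes cell at most once. An interval of angles of length $x$ sweeps a region of mass at least $cx$. When a point $z$ passes from cell $i$ to cell $j$, $\Xi$ jumps by $(\nu_j-\nu_i)\wedge z$. These two vectors are nearly perpendicular, so the jump has absolute value in $[c,C]$.

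Thus $\Xi(\alpha)-\Xi(0)$ has independent increments. Over a length $x$, the increment is a constant plus a compound Poisson variable with bounded jumps and variance at least $cnx$. Let $M=\lceil n^{0.12}\rceil$. By the Berry--Esseen theorem, an increment over length $Mh$ falls in a given interval of length $6n^{0.17}$ with probability at most
\[
Cn^{0.17}/\sqrt{nMh}\le Cn^{-17/300}.
\]
Each residue class modulo $M$ contains $O(n^{17/300})$ of the integers $m\in[0,2w/h]$. Apart from its first member, the number of those that satisfy \eqref{eq:small} is therefore dominated by a binomial variable of bounded mean. It exceeds $\log^2n$ with probability $O(e^{-\log^2n})$. Summing over the $M$ classes gives at most $M(1+\log^2n)\le n^{0.13}$ values of $m$.\qed

\end{document}
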